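\documentclass{amsart}

\usepackage{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\numberwithin{equation}{section}

{\theoremstyle{remark} \newtheorem{remark}{Remark}}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title[Vanishing penalties in fractional Liquid Democracy]{Vanishing penalties in fractional Liquid Democracy: The Voting Weight Lost at Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
Bersetche showed that liquid democracy with fractional delegation always has a Nash equilibrium if a fraction $\eps>0$ of the voting weight is discarded at each step. For fixed delegations, the effect of this penalty vanishes with $\eps$. We ask whether it also vanishes at equilibrium. For generic preferences, on any social network, we prove that this can happen only if the game without penalty already has an equilibrium. If, in addition, every agent prefers voting to losing her vote, there is an exact dichotomy. Either the unpenalized game has an equilibrium, and the least loss at equilibrium is of order $\eps$, or it has none, and every penalized equilibrium loses an amount bounded away from zero. For such agents on the complete network, we bound the limiting loss by what a group can gain from choosing a representative by lot. We also show that it is NP-hard to distinguish instances in which some equilibrium loses at most a fraction $2\eps$ of the weight from instances in which every equilibrium loses almost all of it.
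\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In liquid democracy (LD), each agent either casts her vote or hands it to a proxy, who may hand it on in turn. Agents care about who finally votes on their behalf, so they revise their delegations in response to one another. This process need not have a resting point. Three agents suffice to build an instance of the classic model with no Nash equilibrium \cite{EGP}.

Bersetche \cite{B} proposed a remedy with two ingredients. Agents may split their weight among several proxies and themselves, and a fraction $\eps$ of the weight is discarded at each step. Splitting alone gives a voting measure $V$ that extends the classic one and treats delegating to a proxy in the same way as copying her. The corresponding game may still have no equilibrium. The penalized measure $V^\eps$ has an equilibrium for every $\eps>0$, and $V^\eps(P)\to V(P)$ for every delegation matrix $P$. It thus appears that stability can be bought at an arbitrarily small price.

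However, the convergence holds for fixed $P$, while the equilibria move with $\eps$. When delegation becomes cheaper, the agents may pass their votes around for longer. We therefore ask: \emph{for which preferences does the weight destroyed by the penalty at equilibrium tend to zero with the penalty?}

\subsection*{Contribution}

Write $\G^\eps$ for the delegation game with penalty $\eps$. The \emph{loss} of a delegation profile is the weight destroyed by the penalty, which equals $\|V^\eps(P)-V(P)\|_\infty$. A statement holds for \emph{generic} preferences if it holds outside the zero set of a nonzero polynomial. We allow any directed social network, provided that every agent is free to retain her own vote.

We first show that, for generic preferences, the loss at equilibrium can vanish with $\eps$ only if $\G^0$ has an equilibrium. So in almost every instance where the penalty is needed, its effect does not become small.

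The answer becomes exact when there are \emph{no abstainers}, that is, when each agent strictly prefers voting to losing her vote. For generic preferences of this kind we prove the following (Theorem \ref{teo:main}), with a constant $K$ that depends on the instance.

\begin{itemize}
\item Every equilibrium of $\G^\eps$ loses at most $K\eps$ or at least $1/K$.
\item Equilibria of the first kind exist for all small $\eps$ if and only if $\G^0$ has an equilibrium. Their limiting outcomes are exactly the equilibrium outcomes of $\G^0$, which are finite in number.
\item If $\G^0$ has no equilibrium, then it has no $\delta$-equilibrium for small $\delta$. Hence no other regularization of $V$ can produce arbitrarily good approximate equilibria of $\G^0$.
\end{itemize}

Examples show that the equivalence needs both genericity and the absence of abstainers.

We then estimate the loss on the complete network without abstainers. Let $\sigma$ be the largest factor by which all members of some group prefer a lottery over that group to voting themselves. As $\eps\to0$, at least a fraction $1/\sigma-o(1)$ of each vote is cast at every equilibrium, and this bound is attained. For generic preferences with $\sigma=1$, this gives an existence theorem for the unpenalized measure $V$. In the other direction, for each $\gamma>0$ there are open sets of preferences for which the $n$ agents cast at most $n^\gamma$ votes in total, at every equilibrium and for every $0<\eps<1/2$. It is NP-hard to distinguish such instances from those in which some equilibrium loses at most $2n\eps$.

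\subsection*{Related work}

Delegation games with a single proxy were studied by Bloembergen, Grossi and Lackner \cite{BGL} and by Escoffier, Gilbert and Pass-Lanneau \cite{EGP}. The latter identify the equilibria on the complete network with the kernels of a digraph. Noel, Suzuki and Vetta \cite{NSV} consider mixed strategies in the classic game, where a vote is lost if the sampled delegations lead it into a cycle. They show that all equilibria may have poor welfare. Weighted delegations also appear in \cite{ZG}, and Brill et al.\ \cite{Brill} study equilibrium cycles when participation is random and exogenous. Damping of delegation chains goes back to viscous democracy \cite{viscous}. The closest work is \cite{B}, where it is noted that the error in the delegation property is not controlled uniformly in $P$. We have found no study of the loss along equilibria as $\eps\to0$.

The equilibria of $\G^\eps$ are the stationary equilibria of a discounted stochastic game in which each player controls one state. Without discounting, such games have subgame-perfect $\delta$-equilibria in history-dependent strategies \cite{KFSV}, which a delegation matrix cannot express. Flesch, Thuijsman and Vrieze \cite{FTV96,FTV97} showed that recursive games may lack stationary $\delta$-equilibria, and that having them for every $\delta$ does not imply having an exact equilibrium. Our three-agent example follows their cyclic pattern, as do the examples of \cite{EGP,NSV}. Solan and Solan \cite{SS} relate vanishing-discount limits in quitting games to linear complementarity problems, and our bound in terms of $\sigma$ is in the same spirit. Describing a nearly closed set of states by its exits is also a standard device \cite{Vieille}.

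Generic finiteness of stationary equilibria is known for a fixed discount factor when all stage payoffs may be perturbed \cite{HL,DE}. These results do not apply here, because the discount vanishes and only the utilities of final outcomes may vary. Under the latter restriction, generic finiteness fails for general game forms \cite{GM}. In one step we use semialgebraic triviality in the way Blume and Zame \cite{BZ} did for equilibrium refinements.

\subsection*{Organization of the paper}

Section \ref{sec:preli} recalls the model and explains the argument on a small example. Section \ref{sec:formal} describes, for generic preferences, the limits of equilibria with vanishing loss. Section \ref{sec:nash} compares the games with and without penalty, treats the complete network, and ends with the main theorem. Two proofs are deferred to the appendix.

\section{Preliminaries and main ideas}\label{sec:preli}

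\subsection{Preliminaries}

Let $N=\{1,\dots,n\}$ be the set of agents. A \emph{network} assigns to each agent $i$ a set $\calN_i\subseteq N\setminus\{i\}$ of possible proxies. It is \emph{complete} if $\calN_i=N\setminus\{i\}$ for all $i$. The \emph{options} of $i$ are $A_i:=\calN_i\cup\{\hat\imath\}$, where the \emph{casting state} $\hat\imath$ stands for retaining the vote. Her delegation weighting $x_i$ belongs to the set $\Delta(A_i)$ of probability vectors on $A_i$. She \emph{uses} the option $a$ if $x_{ia}>0$, and we write $q_i:=x_{i\hat\imath}$. A \emph{profile} $x=(x_1,\dots,x_n)$ carries the same information as the delegation matrix $P$ of \cite{B}.

A profile defines a random walk that moves from $i$ to $a$ with probability $x_{ia}$ and stops at the first casting state. Let $\tau$ be its number of steps. Throughout, $\beta:=1-\eps$. For $\eps\in[0,1)$, the \emph{outcome} $\mu^\eps(x)$ consists of the vectors $\mu^\eps_i\in\R^n$ with entries
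$$
\mu^\eps_i(k):=\E_i\big[\beta^{\tau};\ \text{the walk stops at }\hat k\big].
$$
For a casting state we always put $\mu_{\hat k}:=e_k$, the $k$-th basis vector. Then
\begin{equation}\label{eq:rec}
\mu^\eps_i=\beta\sum_{a\in A_i}x_{ia}\,\mu^\eps_a .
\end{equation}
The number $\mu_i^\eps(k)$ is the part of the vote of $i$ that is cast by $k$. It is denoted $V^\eps_k(P,\boldsymbol\delta_i)$ in \cite{B}. The weight of agent $k$ is $V_k^\eps(P)=\sum_i\mu^\eps_i(k)$, the coordinate $V^\eps_{n+1}(P)$ collects the weight that is not cast, and $V=V^0$.

We write $|\cdot|$ for the $\ell^1$ norm and $\|\cdot\|$ for the Euclidean norm. Since $\mu_i^\eps\le\mu_i^0$ entrywise, the \emph{loss}
$$
L^\eps(x):=\sum_{i\in N}\big|\mu^0_i(x)-\mu^\eps_i(x)\big|
$$
equals both $V^\eps_{n+1}(P)-V_{n+1}(P)$ and $\|V^\eps(P)-V(P)\|_\infty$.

A \emph{delegation cycle} is a nonempty set of agents who use only options in that set. The profiles without delegation cycles are called \emph{cycle-free}. They form a relatively open set, on which $\E_i\tau$ is finite and continuous. For such profiles $|\mu_i^0|=1$, and since $\eps\le1-\beta^\tau\le\eps\tau$,
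\begin{equation}\label{eq:time}
n\eps\le L^\eps(x)\le\eps\sum_{i\in N}\E_i\tau .
\end{equation}

The preferences are the rows $w_i$ of a matrix $W\in\R^{n\times n}$. In the game $\G^\eps$, agent $i$ chooses $x_i$ and receives $U_i(x):=w_i\cdot\mu_i^\eps(x)$. Thus a lost vote has utility $0$. This is only a normalization of the game in \cite{B}, since total weight is conserved. We say that $W$ has \emph{no abstainers} if $w_{ii}>0$ for all $i$. A \emph{$\delta$-equilibrium} is a profile at which no agent can gain more than $\delta$ by changing her weighting. For $0<\eps<1$, the game $\G^\eps$ has a Nash equilibrium on every network \cite[Section 4]{B}, and we put
$$
L_*(\eps):=\inf\{L^\eps(x): x\text{ is an equilibrium of }\G^\eps\}.
$$

\subsection{Motivation}\label{sec:motivation}

Consider three agents on the complete network, with indices modulo $3$ and
$$
w_{ii}=1,\qquad w_{i,i+1}=1+r,\qquad w_{i,i+2}=1-s\qquad(r>0,\ 0<s\le1).
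$$
Each agent would like the next one to vote for her, but fears that the vote will travel one step further.

\begin{proposition}\label{prop:three}
For small $\eps>0$ this game has a unique equilibrium. As $\eps\to0$, its loss satisfies
$$
L_*(\eps)\sim\frac{3s}{s-r}\,\eps\ \text{ if }r<s,\qquad
L_*(\eps)\sim\sqrt{3s\eps}\ \text{ if }r=s,\qquad
L_*(\eps)\to\frac{3(r-s)}{3+r-s}\ \text{ if }r>s .
$$
If $r\ge s$, then $\G^0$ has no equilibrium.
\end{proposition}

The proof is in the appendix. When $r>s$, each agent retains a fraction of order $\eps$, so that halving the penalty roughly doubles the distance a vote travels. When $r=s$, the penalty does what one would hope: it creates an equilibrium where there was none, at a vanishing cost. We will show that this behavior is exceptional for every number of agents and every network.

\subsection{Counting indifferences}

If the equilibria converge to a cycle-free profile, one can pass to the limit by continuity. The difficult case is the one seen at $r=s$. The limiting profile contains a delegation cycle, but weight escapes from it much faster than the penalty destroys it.

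In the limit, the agents of such a cycle share one lottery $p$ over representatives, and $p$ is an average of the lotteries at the exits. Suppose that there are $d+1$ affinely independent exits. The average has $d$ free parameters, and the owner of each exit must be indifferent between that exit and $p$. If one agent owns all the exits, only $d$ of these conditions are independent. If there are several owners, all $d+1$ are independent, which is one too many. So, generically, a single agent controls the way out. She can let the weight leave at once without changing the outcome, and then no penalty is needed.

\section{Formal framework}\label{sec:formal}

\subsection{Deviations}

A profile $x$ is \emph{greedy} in $\G^\eps$ if each agent $i$ uses only options that maximize $a\mapsto w_i\cdot\mu_a^\eps(x)$ on $A_i$. We call this number the \emph{worth} of $a$ to $i$.

\begin{lemma}\label{lem:dev}
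\begin{itemize}
\item[(a)] For $\eps>0$, the equilibria of $\G^\eps$ are the greedy profiles.
\item[(b)] If $x$ is greedy in $\G^0$, a deviation of $i$ can be profitable only if it makes the walk from $i$ return to $i$ almost surely. Such a deviation gives her utility $0$.
\item[(c)] Suppose that there are no abstainers. Then greedy profiles of $\G^0$ are equilibria. All equilibria of $\G^\eps$, and all $\delta$-equilibria of $\G^0$ with $\delta<\min_iw_{ii}$, are cycle-free.
\item[(d)] Let $x$ be a cycle-free $\delta$-equilibrium of $\G^0$, and let $g_{ia}:=w_i\cdot(\mu^0_a-\mu^0_i)$. Then $g_{ia}\le\delta$ and $\nu_{ia}|g_{ia}|\le\delta$, where $\nu_{ia}$ is the expected number of steps from $i$ to $a$ in a walk with any given starting point.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $i$ and put $\mu=\mu^\eps(x)$. Let $T_i$ be the hitting time of $i$, and let $h_a:=\E_a[\beta^{T_i};T_i<\infty]$ for $a\in A_i$. Then $\mu_a=b_a+h_a\mu_i$, where $b_a$ accounts for the walks that avoid $i$. Neither $b_a$ nor $h_a$ depends on $x_i$. Solving \eqref{eq:rec} at $i$ gives, for $y\in\Delta(A_i)$,
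\begin{equation}\label{eq:dev}
U_i(y,x_{-i})-U_i(x)=\frac{\beta\sum_a(y_a-x_{ia})\,w_i\cdot\mu_a}{1-\beta\sum_ay_ah_a},
\end{equation}
unless the denominator vanishes. It vanishes exactly when $\eps=0$ and the new walk returns to $i$ almost surely, in which case $U_i(y,x_{-i})=0$. This proves (a) and (b).

At a greedy profile of $\G^0$ we have $U_i\ge w_{ii}$. An agent in a delegation cycle receives $0$ and could obtain $\beta w_{ii}$. Together with (b), these facts give (c).

For (d), if $h_a<1$ then \eqref{eq:dev} for the pure deviation to $a$ gives $g_{ia}\le\delta(1-h_a)$. The same holds if $h_a=1$, since then $\mu_a=\mu_i$. As $\sum_ax_{ia}g_{ia}=0$,
$$
x_{ia}|g_{ia}|\le\sum_{c\in A_i}x_{ic}\max(g_{ic},0)\le\delta\Big(1-\sum_{c\in A_i}x_{ic}h_c\Big).
$$
The expected number of visits to $i$ is at most the reciprocal of the last parenthesis.
\end{proof}

\subsection{Generic preferences}

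We use standard facts on semialgebraic sets \cite[Chapters 2 and 9]{BCR}. Their images under semialgebraic maps are semialgebraic. Such maps do not increase dimension, and injective ones preserve it. A semialgebraic subset of $\R^k$ of dimension less than $k$, which we call \emph{negligible}, lies in the zero set of a nonzero polynomial.

We also use Hardt's theorem \cite[Theorem 9.3.2]{BCR}. Let $S\subseteq\R^k\times\R^l$ be semialgebraic, with fibers $S_u\subseteq\R^l$. Then $\R^k$ has a finite semialgebraic partition such that, over each piece $B$, a semialgebraic homeomorphism of $B\times\R^l$ that fixes the first coordinate carries $S\cap(B\times\R^l)$ onto a product $B\times F$. Over each piece the dimensions of base and fiber therefore add. Looking at the interiors of the pieces also gives
\begin{equation}\label{eq:hardt}
(\overline S)_u=\overline{S_u}\quad\text{for all $u$ outside a negligible set.}
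\end{equation}

A \emph{family} is a tuple $\mu=(\mu_i)_{i\in N}$ of points of the simplex with vertices $0,e_1,\dots,e_n$. Let $Z$ be the set formed by these vertices and the points $\mu_i$. A point of $Z$ is \emph{mixed} if it is not a vertex. The \emph{class} of $p\in Z$ is $C_p:=\{i\in N:\mu_i=p\}$.

\begin{definition}
Agent $i$ has a \emph{tie} at $z\in Z\setminus\{\mu_i\}$ if $w_i\cdot z=w_i\cdot\mu_i$. The family $\mu$ is \emph{balanced} for $W$ if every mixed $p\in Z$ is a convex combination of points at each of which some agent of $C_p$ has a tie.
\end{definition}

\begin{lemma}\label{lem:generic}
There is a negligible set $E_1\subset\R^{n\times n}$ such that every $W\notin E_1$ has finitely many balanced families, and each of them has the following property. If $p$ is mixed, exactly one agent of $C_p$ has a tie. If $p$ is a vertex, no agent of $C_p$ has a tie.
\end{lemma}

\begin{proof}
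Let $\mu$ be balanced for $W$. By Carath\'eodory's theorem, for each mixed $p$ we can choose affinely independent $z_0,\dots,z_d\in Z\setminus\{p\}$ and agents $i_0,\dots,i_d\in C_p$, where $d=d_p\ge1$, such that
\begin{equation}\label{eq:bary}
p=\sum_{k=0}^dt_kz_k,\qquad t_k>0,\qquad\sum_{k=0}^dt_k=1,
\end{equation}
and
\begin{equation}\label{eq:ties}
w_{i_k}\cdot(z_k-p)=0\qquad(0\le k\le d).
\end{equation}
The \emph{type} of this choice records which of the vectors $0,e_1,\dots,e_n,\mu_1,\dots,\mu_n$ coincide, which of them were chosen for each $p$, and which agents were chosen. There are finitely many types, so we may fix one. Let $\Sigma$ be the set of families with these coincidences in which the chosen points are affinely independent and satisfy \eqref{eq:bary} for some coefficients. This set is semialgebraic and does not depend on $W$. Put $D:=\sum_pd_p$.

We claim that $\dim\Sigma\le D$. The coefficients in \eqref{eq:bary} are semialgebraic functions of $\mu\in\Sigma$, and they range in a set of dimension $D$. They define a Markov chain on $Z$ that moves from $p$ to $z_k$ with probability $t_k$ and stops at the vertices. No nonempty set of mixed points is closed for this chain, because a point of largest Euclidean norm in such a set would be a convex combination of the others. Hence the chain reaches a vertex almost surely, and each $p$ is the expected value of the vertex reached from it. So the coefficients determine $\mu$, and the claim follows.

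Now fix $\mu\in\Sigma$ and regard \eqref{eq:ties} as a linear system in $W$. Different points $p$ involve different rows of $W$. For a given $p$, the only linear relation among the vectors $z_k-p$ is, up to a factor, $\sum_kt_k(z_k-p)=0$. All its coefficients are nonzero, so every proper subfamily is linearly independent. The equations for $p$ therefore have rank $d_p$ if $i_0=\dots=i_d$, and rank $d_p+1$ otherwise.

The total rank is at least $D$. Hence the pairs $(W,\mu)$ with $\mu\in\Sigma$ that satisfy \eqref{eq:ties} form a set of dimension at most $D+(n^2-D)=n^2$. Its fiber over $W$ is thus finite for all $W$ outside a negligible set.

Suppose finally that $\mu$ fails the stated property. Then either two different agents were chosen for some $p$, or an agent who was not chosen has a tie. In the first case the rank is at least $D+1$. In the second case we record this tie in the type. It adds a nontrivial equation on a row not used before, so the rank is again at least $D+1$. These pairs $(W,\mu)$ form a set of dimension at most $n^2-1$, whose projection is negligible.
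\end{proof}

Let $W\notin E_1$, let $\mu$ be balanced, and let $C_p$ be a nonempty class with $p\ne0$. Its \emph{leader} is the agent of $C_p$ who has a tie if $p$ is mixed, and is agent $k$ if $p=e_k$. All agents who are not leaders, including those of $C_0$, are \emph{followers}. For the leader $\ell$ of $C_p$ we define the polytope
$$
\Pi_\ell:=\Big\{y\in\Delta(A_\ell\setminus C_p):\ \sum_ay_a\mu_a=p\Big\}.
$$

\subsection{Limits with vanishing loss}

\begin{definition}
A sequence $(x^m,\eps_m)$ is \emph{faithful} if one of the following holds:
\begin{itemize}
\item[(A)] $x^m$ is an equilibrium of $\G^{\eps_m}$, with $0<\eps_m\to0$ and $L^{\eps_m}(x^m)\to0$;
\item[(B)] $\eps_m=0$ and $x^m$ is a cycle-free $\delta_m$-equilibrium of $\G^0$, with $\delta_m\to0$.
\end{itemize}
\end{definition}

We always pass to a subsequence along which the options used do not depend on $m$, the profiles converge, and the outcomes $\mu^m:=\mu^{\eps_m}(x^m)$ converge. We call $\mu:=\lim\mu^m$ a \emph{faithful limit}. In both cases $\mu^0(x^m)\to\mu$ as well.

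\begin{lemma}\label{lem:limit}
Let $W\notin E_1$ and let $\mu$ be a faithful limit. Then $\mu$ is balanced, and
\begin{equation}\label{eq:noenvy}
w_i\cdot\mu_a\le w_i\cdot\mu_i\qquad(i\in N,\ a\in A_i).
\end{equation}
Each nonempty class $C_p$ with $p\ne0$ contains its leader $\ell$, and $\Pi_\ell\ne\emptyset$. Every agent of $C_p$ has a path to $\ell$ inside $C_p$ along options used in $x^m$. In case (A), followers use only options in their own class.
\end{lemma}

\begin{proof}
In case (A), greediness gives $(1-\eps_m)\,w_i\cdot\mu^m_a\le w_i\cdot\mu^m_i$, with equality if $i$ uses $a$. So \eqref{eq:noenvy} holds, with equality for the options used. In case (B), \eqref{eq:noenvy} follows from Lemma \ref{lem:dev}(d).

Let $p\ne0$ and $i\in C_p$. The class $C_p$ contains no delegation cycle of $x^m$, since the members $j$ of such a cycle would have $\mu_j^0(x^m)=0$ for all $m$. So the walk from $i$ leaves $C_p$ almost surely. Let $\pi^m_{ja}$ be the probability that it first does so by a step from $j\in C_p$ to $a\in A_j\setminus C_p$. Then $\mu_i^0(x^m)=\sum\pi^m_{ja}\mu^0_a(x^m)$. Along a subsequence $\pi^m\to\pi$, and
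\begin{equation}\label{eq:exit}
p=\sum_{j,a}\pi_{ja}\,\mu_a,\qquad\sum_{j,a}\pi_{ja}=1 .
\end{equation}
Suppose that $\pi_{ja}>0$. Then $j$ can be reached from $i$ inside $C_p$, and $w_j\cdot\mu_a=w_j\cdot p$. In case (A) the equality holds because $j$ uses $a$. In case (B) it follows from Lemma \ref{lem:dev}(d), because $\pi^m_{ja}\le\nu_{ja}$.

If $p$ is mixed, then $\mu_a\ne p$, so $j$ has a tie at $\mu_a$. By \eqref{eq:exit}, $\mu$ is balanced. Lemma \ref{lem:generic} then shows that $j$ is the leader. If $p=e_k$, then $\mu_a=e_k$ because $p$ is a vertex. Since $a\notin C_p$, this forces $a=\hat k$, so $j=k$ is again the leader. In both cases $(\pi_{\ell a})_a\in\Pi_\ell$.

Finally, let a follower $j$ use $a$ in case (A). She has no tie and equality holds in \eqref{eq:noenvy}, so $\mu_a=\mu_j$. The option $a$ is not $\hat\jmath$, since otherwise $j$ would be a leader. Hence $a$ is an agent of her class.
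\end{proof}

The next lemma realizes a faithful limit without any penalty.

\begin{lemma}\label{lem:realize}
Let $W\notin E_1$ and let $\mu$ be a faithful limit. Let $y$ be a profile in which each leader $\ell$ plays in $\Pi_\ell$, followers use only options in their own class, and each agent outside $C_0$ can reach her leader. Then every walk reaches a casting state or $C_0$ almost surely, $\mu^0(y)=\mu$, and $y$ is greedy in $\G^0$.
\end{lemma}

\begin{proof}
By construction,
\begin{equation}\label{eq:harm}
\mu_i=\sum_ay_{ia}\mu_a\qquad(i\in N).
\end{equation}
Suppose that the set $C$ of agents who can reach neither a casting state nor $C_0$ is nonempty. Choose $i\in C$ with $\|\mu_i\|$ maximal. Her leader $\ell$ belongs to $C$, and so do all options used by $\ell$. Their points differ from $\mu_\ell=\mu_i$ and average to it. This contradicts maximality, so $C$ is empty.

By \eqref{eq:harm}, $\mu_i$ is the expected value of $\mu_a$ at the first state $a$ of the walk that is a casting state or lies in $C_0$. The walk never leaves $C_0$, so this expectation is $\mu^0_i(y)$. Greediness follows from \eqref{eq:noenvy} and \eqref{eq:harm}.
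\end{proof}

\section{Equilibrium Analysis}\label{sec:nash}

\subsection{Removing the penalty}

Our first result allows abstainers.

\begin{theorem}\label{teo:remove}
Let $W\notin E_1$, on any network. If $\liminf_{\eps\to0}L_*(\eps)=0$, then $\G^0$ has a Nash equilibrium.
\end{theorem}

\begin{proof}
Take a faithful sequence of kind (A), with limit $\mu$. Let $y$ be a profile in which the followers play as in $x^1$ and each leader $\ell$ plays in $\Pi_\ell$. By Lemmas \ref{lem:limit} and \ref{lem:realize}, $y$ is greedy in $\G^0$ and has outcome $\mu$.

By Lemma \ref{lem:dev}(b), it remains to consider an agent $i$ with a neighbor $a$ from which the walk of $y$ hits $i$ almost surely. We must show that $w_i\cdot\mu_i\ge0$. Let $B$ be the set of agents that this walk can visit before $i$. From each $j\in B$ the walk hits $i$ almost surely, so $\mu_j=\mu_i$. The members of $B$ use only options in $B\cup\{i\}$, which lie in their own class. They are therefore followers, and they use the same options in $y$ as in every $x^m$. So delegating to $a$ gives $i$ utility $0$ against $x^m_{-i}$ in $\G^{\eps_m}$. Since $x^m$ is an equilibrium, $w_i\cdot\mu_i^m\ge0$, and we let $m\to\infty$.
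\end{proof}

\subsection{The gap}

Suppose that $W\notin E_1$ has no abstainers, and let $\mu$ be a faithful limit. By \eqref{eq:noenvy} we have $w_i\cdot\mu_i\ge w_{ii}>0$, so $C_0$ is empty. Let $d(j)$ be the distance from $j$ to her leader in the network induced on her class. It is finite by Lemma \ref{lem:limit}. Let $\Pi(\mu)$ be the set of profiles in which each leader $\ell$ plays in $\Pi_\ell$ and each follower $j$ uses only agents of her class at distance $d(j)-1$.

This set is nonempty, compact and convex. By Lemmas \ref{lem:realize} and \ref{lem:dev}(c), it consists of cycle-free equilibria of $\G^0$ with outcome $\mu$. If $y\in\Pi(\mu)$ and $\ell$ is the leader of $j$, then
\begin{equation}\label{eq:dist}
\mu_j^\eps(y)=\beta^{d(j)}\mu^\eps_\ell(y).
\end{equation}

\begin{theorem}\label{teo:gap}
Let $W\notin E_1$ have no abstainers, on any network.
\begin{itemize}
\item[(a)] The faithful limits are exactly the equilibrium outcomes of $\G^0$, and there are finitely many of them. In particular, if $\G^0$ has a $\delta$-equilibrium for every $\delta>0$, then it has an equilibrium.
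\item[(b)] There is $K>0$ such that every equilibrium $x$ of $\G^\eps$, for every $0<\eps<1$, satisfies $L^\eps(x)\le K\eps$ or $L^\eps(x)\ge1/K$.
\end{itemize}
\end{theorem}

\begin{proof}
We have just seen that faithful limits are equilibrium outcomes. Conversely, by Lemma \ref{lem:dev}(c), any sequence of $\delta_m$-equilibria with $\delta_m\to0$ is eventually faithful of kind (B). This includes the constant sequence at an equilibrium. Finiteness follows from Lemmas \ref{lem:generic} and \ref{lem:limit}. This proves (a).

If (b) fails, there are equilibria $x^m$ of $\G^{\eps_m}$ with $m\eps_m<L^{\eps_m}(x^m)<1/m$. They form a faithful sequence of kind (A). We claim that the limiting profile $x$ lies in $\Pi(\mu)$. Then $x$ is cycle-free, so $L^{\eps_m}(x^m)/\eps_m$ is bounded by \eqref{eq:time}, which is a contradiction.

Fix a class $C_p$ with leader $\ell$. Take $m$ so large that $w_j\cdot\mu_\ell^m>0$ for all $j\in C_p$, and put $\beta=1-\eps_m$. By Lemma \ref{lem:limit}, a walk can leave $C_p$ only from $\ell$. Hence $\mu^m_j=\theta_j\mu^m_\ell$ for $j\in C_p$, where $0\le\theta_j\le\beta^{d(j)}$ and $\theta_\ell=1$.

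By greediness, a follower $j$ uses only those neighbors $k\in C_p$ that maximize $\theta_k$, and $\theta_j$ is $\beta$ times this maximum. Induction on $d(j)$ gives $\theta_j=\beta^{d(j)}$. So $j$ uses only neighbors at distance $d(j)-1$.

An option used by $\ell$ is worth $\beta^{-1}w_\ell\cdot\mu^m_\ell$ to her, while an agent $j\in C_p$ is worth only $\theta_j\,w_\ell\cdot\mu_\ell^m$. So she uses no option in $C_p$. Passing to the limit in \eqref{eq:rec} gives $x_\ell\in\Pi_\ell$, and the claim follows.
\end{proof}

\subsection{Restoring the penalty}

The converse requires a further argument. An equilibrium of $\G^0$ may rest on indifferences that the penalty breaks, and on a general network the lotteries involved may be linearly dependent. We first repair the indifferences by changing the preferences slightly. We then show that, generically, the change is not needed.

\begin{theorem}\label{teo:restore}
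There is a negligible set $E_2$ with the following property. Let $W\notin E_1\cup E_2$ have no abstainers, and let $\mu$ be an equilibrium outcome of $\G^0$ on any network. Then there are equilibria $x^\eps$ of $\G^\eps$, $0<\eps<1$, such that $\mu^\eps(x^\eps)\to\mu$ and $L^\eps(x^\eps)\to0$ as $\eps\to0$.
\end{theorem}

\begin{proof}
By Theorem \ref{teo:gap}(a), $\mu$ is a faithful limit. The set $\Pi(\mu)$ is compact, so \eqref{eq:time} gives a constant $K_0$ with
\begin{equation}\label{eq:unif}
|\mu_a^\eps(y)-\mu_a|\le K_0\eps\qquad\text{for all }y\in\Pi(\mu)\text{ and all }a .
\end{equation}

\emph{Step 1.} We show that, for every small $\rho>0$ and all sufficiently small $\eps>0$, some $y\in\Pi(\mu)$ is an equilibrium of $\G^\eps$ for preferences $W'$ with $\|w_i'-w_i\|\le\rho$ for all $i$.

For the leader $\ell$ of a class $C_p$, put
$$
S_\ell:=\{a\in A_\ell\setminus C_p:\ w_\ell\cdot\mu_a=w_\ell\cdot p\},\qquad
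H_\ell:=\operatorname{span}\{\mu_a-p:\ a\in S_\ell\}.
$$
By \eqref{eq:noenvy}, all weightings in $\Pi_\ell$ are supported on $S_\ell$. Given $c\in\R^{S_\ell}$, consider the linear program of maximizing $c\cdot z$ over $z\in\Pi_\ell$. Its dual is to minimize $\xi$ over $(\xi,\lambda)\in\R\times H_\ell$, subject to
$$
c_a+\lambda\cdot(\mu_a-p)\le\xi\qquad(a\in S_\ell).
$$
The dual polyhedron contains no line. Indeed, if $\lambda\cdot(\mu_a-p)=\xi$ for all $a\in S_\ell$, then averaging with a point of $\Pi_\ell$ gives $\xi=0$, and hence $\lambda=0$. So the dual optimum is attained at a vertex. A vertex solves one of finitely many nonsingular linear systems whose right-hand side is linear in $c$. Thus some optimal $\lambda$ satisfies $\|\lambda\|\le K_1\|c\|$, with $K_1$ independent of $c$.

Let $B_\ell$ be the closed ball of radius $\rho$ about the origin in $H_\ell$. Let $\Gamma_\ell(c)$ be the set of pairs $(z,\lambda)\in\Pi_\ell\times B_\ell$ with $z$ primal optimal and $\lambda$ dual optimal. It is convex, and it is nonempty when $K_1\|c\|\le\rho$. By complementary slackness, a pair in $\Pi_\ell\times B_\ell$ belongs to $\Gamma_\ell(c)$ exactly when $z$ is supported on the maximizers of $c_a+\lambda\cdot\mu_a$ over $S_\ell$. Hence $\Gamma_\ell$ has a closed graph.

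Fix the weightings of the followers as in some profile of $\Pi(\mu)$. For $(y,\lambda)\in\prod_\ell(\Pi_\ell\times B_\ell)$, define
$$
c^\ell_a(y,\lambda):=(w_\ell+\lambda_\ell)\cdot\big(\mu^\eps_a(y)-\mu_a\big)\qquad(a\in S_\ell).
$$
These functions are continuous, and by \eqref{eq:unif} they satisfy $K_1\|c^\ell\|\le\rho$ for small $\eps$. By Kakutani's theorem, the correspondence $(y,\lambda)\mapsto\prod_\ell\Gamma_\ell(c^\ell(y,\lambda))$ has a fixed point. At this point put $w'_\ell:=w_\ell+\lambda_\ell$, and leave the rows of the followers unchanged. For $a\in S_\ell$,
$$
c_a^\ell+\lambda_\ell\cdot\mu_a=w'_\ell\cdot\mu^\eps_a(y)-w_\ell\cdot p .
$$
So, under $W'$, each leader uses only options that are best within $S_\ell$.

We check the other options. Every option $a$ used by an agent $i$ satisfies $w_i\cdot\mu_a=w_i\cdot\mu_i$. Options with $w_i\cdot\mu_a<w_i\cdot\mu_i$ thus remain strictly worse when $\rho$ and $\eps$ are small. For such $\rho$ and $\eps$ we also have $w'_i\cdot\mu^\eps_\ell(y)>0$, where $\ell$ is the leader of $i$. A follower has no tie, so her remaining options lie in her class, and by \eqref{eq:dist} she uses the best of them. The remaining options of a leader $\ell$ lie in $S_\ell$ or in her class. By \eqref{eq:dist} the latter are worth less than $w'_\ell\cdot\mu_\ell^\eps(y)$, while the options she uses are worth $\beta^{-1}w'_\ell\cdot\mu_\ell^\eps(y)$. Hence $y$ is greedy for $W'$, and Step 1 follows from Lemma \ref{lem:dev}(a).

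\emph{Step 2.} Let $S$ be the set of triples $(W',\eps,\mu')$ such that $0<\eps<1$ and $\mu'$ is an equilibrium outcome of $\G^\eps$ for $W'$. By \eqref{eq:rec} and Lemma \ref{lem:dev}(a), it is semialgebraic. Let $E_2$ be the union, over the finitely many networks, of the negligible sets of matrices given by \eqref{eq:hardt}.

Step 1 and \eqref{eq:unif} show that $(W,0,\mu)\in\overline S$. Since $W\notin E_2$, we obtain $(0,\mu)\in\overline{S_W}$. Given $\eta>0$, consider the set of $\eps>0$ for which $\G^\eps$, with preferences $W$, has an equilibrium outcome within $\eta$ of $\mu$. This set is semialgebraic and accumulates at $0$, so it contains an interval $(0,\eps_\eta)$. We can therefore choose $x^\eps$ with $\mu^\eps(x^\eps)\to\mu$. Finally, $L^\eps(x^\eps)=n-\sum_i|\mu^\eps_i(x^\eps)|\to0$, because $|\mu_i|=1$ for all $i$.
\end{proof}

\subsection{The size of the loss on the complete network}\label{sec:complete}

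In this subsection the network is complete and there are no abstainers. Genericity is not assumed. Agent $i$ \emph{approves} $j$ if $w_{ij}>w_{ii}$. The \emph{retainers} of a profile form the set $R:=\{i:q_i>0\}$. Multiplying a row of $W$ by a positive number does not change the equilibria, so in the proofs we take $w_{ii}=1$.

\begin{lemma}\label{lem:complete}
Let $w_{ii}=1$ for all $i$, and let $x$ be an equilibrium of $\G^\eps$, $\eps>0$, with outcome $\mu$.
\begin{itemize}
\item[(a)] Agents delegate only to retainers whom they approve.
\item[(b)] If $i\in R$, then $w_i\cdot\mu_i=\beta$ and $w_i\cdot\mu_j\le1$ for all $j$. If also $W\ge0$, then $w_{ik}\,\mu_j(k)\le1$ for all $j,k$.
\item[(c)] Suppose that three agents are arranged in a cycle, and that each values the next at more than $1/\beta$ and approves no other retainer. Then each retains a fraction in $(0,1)$ and delegates the rest to the next.
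\end{itemize}
\end{lemma}

\begin{proof}
Let $v\ge1$ be the worth of the best option of $i$. Then $w_i\cdot\mu_i=\beta v$, so $w_i\cdot\mu_k\le v$ for every agent $k$. If $i\in R$ then $v=1$, which gives (b). If $i$ delegates to $j$, then \eqref{eq:rec} gives
$$
v=w_i\cdot\mu_j\le\beta\big(q_jw_{ij}+(1-q_j)v\big).
$$
This forces $q_j>0$ and $w_{ij}>v$, which gives (a). In (c), each agent can delegate only to the next, by (a). If an agent retains everything, her predecessor retains nothing. If she retains nothing, her predecessor retains everything. Since the cycle is odd, neither can happen.
\end{proof}

Define the \emph{gain from sortition} by
$$
\sigma(W):=\sup_{\alpha\in\Delta(N)}\ \min_{i:\,\alpha_i>0}\ \frac{w_i\cdot\alpha}{w_{ii}}\ \ge1 .
$$
Thus $\sigma(W)=1$ means that no group has a lottery over its members that all of them strictly prefer to voting. This holds, for example, if $w_{ij}/w_{ii}+w_{ji}/w_{jj}\le2$ for all pairs, because then $\sum_i\alpha_i\,(w_i\cdot\alpha)/w_{ii}\le1$.

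\begin{theorem}\label{teo:sortition}
On the complete network without abstainers, let $x^m$ be equilibria of $\G^{\eps_m}$ with $0<\eps_m\to0$. Then $\liminf_m|\mu_i^{\eps_m}(x^m)|\ge1/\sigma(W)$ for every agent $i$.
\end{theorem}

\begin{proof}
We may assume that the options used do not depend on $m$ and that the outcomes converge to a family $\mu$. By Lemma \ref{lem:complete}(a), $R$ is nonempty and each $\mu_i$ is a convex combination of points $\mu_j$ with $j\in R$. So it suffices to bound $\kappa:=\min_{j\in R}|\mu_j|$.

Among the points $\mu_j$ with $j\in R$ and $|\mu_j|=\kappa$, let $p$ have the largest Euclidean norm. Put $C:=\{j\in R:\mu_j=p\}$. Start the walk in $C$, stop it when it leaves $C$, and weight it by $1-\eps_m$ for each step. Passing to a subsequential limit gives
$$
p=\sum_{k\in C}\alpha_ke_k+\sum_{j\in R\setminus C}\zeta_j\mu_j,\qquad\alpha,\zeta\ge0,\qquad|\alpha|+|\zeta|\le1 .
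$$
If $|\zeta|=1$, then $p$ is a convex combination of other points $\mu_j$ with $j\in R$, all of which must have mass $\kappa$. This contradicts the choice of $p$. So $|\zeta|<1$.

For $i\in C$, Lemma \ref{lem:complete}(b) gives $1=w_i\cdot p\le w_i\cdot\alpha+|\zeta|$. In particular $\alpha\ne0$, and some $i$ with $\alpha_i>0$ has $w_i\cdot\alpha\le\sigma|\alpha|$. Hence $|\alpha|\ge(1-|\zeta|)/\sigma$, and
$$
\kappa=|p|\ge\frac{1-|\zeta|}{\sigma}+\kappa|\zeta| .
$$
It follows that $\kappa\ge1/\sigma$.
\end{proof}

In Proposition \ref{prop:three} with $r>s$, the uniform lottery is optimal and $\sigma=1+(r-s)/3$. There the bound is attained.

A \emph{kernel} is a set of agents none of whom approves another, and such that every agent outside the set approves a member. For strict rankings on the complete network without abstainers, the classic game has an equilibrium if and only if there is a kernel \cite[Proposition 1]{EGP}. The next result shows that, if a lost vote is ranked last, rankings alone guarantee a vanishing loss in exactly these cases.

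\begin{theorem}\label{teo:ordinal}
On the complete network, let $W\ge0$ have no abstainers. Let $\Lambda>1$ be such that $w_{ij}\ge\Lambda w_{ii}$ whenever $i$ approves $j$.
\begin{itemize}
\item[(a)] If there is a kernel, then $L_*(\eps)\le2n\eps$ for $0<\eps<1-1/\Lambda$.
\item[(b)] If there is no kernel, then $L_*(\eps)\ge1-n/\Lambda$ for $0<\eps<1$.
\end{itemize}
\end{theorem}

\begin{proof}
For (a), let the members of a kernel vote, and let every other agent delegate to her favorite member. Each $\mu_j^\eps$ equals $\beta e_k$ or $\beta^2e_k$ for some $k$ in the kernel. Since $\beta\Lambda>1$, this profile is greedy. Its loss is at most $n(1-\beta^2)\le2n\eps$.

For (b), if $\beta\Lambda\le1$ the bound follows from \eqref{eq:time}. Otherwise take any equilibrium. If every retainer kept her whole vote, $R$ would be a kernel by Lemma \ref{lem:complete}(a) and (b). So the set $R'$ of agents who receive a delegation from a retainer is nonempty. By Lemma \ref{lem:complete}(a) we have $R'\subseteq R$, so the vote of any $j\in R'$ is cast only by members of $R'$. Each $k\in R'$ is approved by a retainer, so $\mu_j(k)\le1/\Lambda$ by Lemma \ref{lem:complete}(b). Thus $|\mu_j|\le n/\Lambda$. Since the equilibrium is cycle-free, the loss is at least $1-n/\Lambda$.
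\end{proof}

The loss can in fact be almost total, and this is hard to predict. The proof is in the appendix.

\begin{theorem}\label{teo:hard}
Fix $\gamma\in(0,1)$. On the complete network, given a nonnegative integer matrix $W$ with unit diagonal, it is NP-hard to distinguish the following cases:
\begin{itemize}
\item[(a)] $L_*(\eps)\le2n\eps$ for all $0<\eps<1/2$;
\item[(b)] $L_*(\eps)\ge n-n^\gamma$ for all $0<\eps<1/2$.
\end{itemize}
Moreover, for infinitely many $n$, case (b) holds on a nonempty open set of positive matrices.
\end{theorem}

\subsection{The dichotomy}

We can now answer the question of the introduction.

\begin{theorem}\label{teo:main}
For each $n$ there is a nonzero polynomial $Q$ on $\R^{n\times n}$ such that the following holds on every network whenever $Q(W)\ne0$.
\begin{itemize}
\item[(I)] If $\G^0$ has no Nash equilibrium, then $\liminf_{\eps\to0}L_*(\eps)>0$.
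\end{itemize}
If in addition $W$ has no abstainers, there is $K>0$, depending on $W$ and the network, such that for all $0<\eps<1$:
\begin{itemize}
\item[(II)] Every equilibrium of $\G^\eps$ loses at most $K\eps$ or at least $1/K$.
\item[(III)] If $\G^0$ has an equilibrium, then $n\eps\le L_*(\eps)\le K\eps$. The equilibrium outcomes of $\G^0$ are finite in number, and they are exactly the limits of outcomes of penalized equilibria whose loss tends to zero.
\item[(IV)] If $\G^0$ has no equilibrium, then $L_*(\eps)\ge1/K$, and $\G^0$ has no $(1/K)$-equilibrium.
\item[(V)] If the network is complete and $\sigma(W)=1$, then $\G^0$ has an equilibrium, and every equilibrium of $\G^\eps$ loses at most $K\eps$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $Q$ vanish on $E_1\cup E_2$. Part (I) is Theorem \ref{teo:remove}, and (II) is Theorem \ref{teo:gap}(b). All the assertions remain true when $K$ is increased. Without abstainers, every equilibrium loses between $n\eps$ and $n$. So it suffices to prove the remaining bounds for small $\eps$, and a loss that tends to zero forces $\eps\to0$.

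Part (III) now follows from Theorems \ref{teo:restore} and \ref{teo:gap}. Part (IV) follows from (I) and Theorem \ref{teo:gap}(a). In (V), Theorem \ref{teo:sortition} shows that the largest loss at equilibrium tends to zero, and we apply (I) and (II).
\end{proof}

\begin{remark}
Genericity cannot be dropped. The case $r=s$ of Proposition \ref{prop:three} violates (I) and (II).
\end{remark}

\begin{remark}
With abstainers, (III) fails on an open set. Let agents $1,2,3$ be able to delegate to one another and to $4$, and let $\calN_4=\{5,6\}$, $\calN_5=\{4,6\}$ and $\calN_6=\emptyset$. For $i=4,5$, suppose that $w_{ii}<w_{i6}<0$. For $i\le3$, suppose that $w_{i6}>w_{ii}$ and $0<w_{i,i+2}<w_{ii}<w_{i,i+1}/6$, where $i+1$ and $i+2$ are taken modulo $3$.

The game $\G^0$ has an equilibrium in which $4$ and $5$ delegate to $6$, and $1,2,3$ delegate to $4$. At an equilibrium with $\eps>0$, agents $4$ and $5$ retain nothing, so $\mu_4=\theta_4e_6$ and $\mu_5=\theta_5e_6$. Greediness gives $\theta_4\le\beta\theta_5\le\beta^2\theta_4$, so $\mu_4=0$. Agents $1,2,3$ then ignore $4$ and play an equilibrium among themselves. By Theorem \ref{teo:ordinal}(b), they lose at least $1/2$.
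\end{remark}

\section{Conclusions}

A small penalty has little effect on the outcome of a fixed profile, but it can have a large effect at equilibrium. For generic preferences without abstainers, the least loss is of order $\eps$ when the unpenalized game is already stable, and is bounded away from zero otherwise. On the complete network, a persistent loss requires a group that would gain from choosing its representative by lot. In the three-agent example, the penalty consumes that gain entirely as $\eps\to0$.

The constants in Theorem \ref{teo:main} depend on the instance, and Proposition \ref{prop:three} shows that they must. We have characterized the limits of equilibria with vanishing loss. We do not have a comparable description of the other limits.

\appendix
\section{}

\begin{proof}[Proof of Proposition \ref{prop:three}]
Let $\eps>0$ be so small that $1-s<\beta$ and $\beta(1+r)>1$. By Lemma \ref{lem:complete}(c), at any equilibrium agent $i$ retains $q_i\in(0,1)$ and delegates the rest to $i+1$. So $w_i\cdot\mu_i=\beta$ and $w_i\cdot\mu_{i+1}=1$. By \eqref{eq:rec}, $w_i\cdot\mu_{i+2}=\phi(q_{i+2})$, where $\phi(q):=\beta\big(q(1-s)+(1-q)\beta\big)$ is decreasing. Applying \eqref{eq:rec} at $i+1$ gives
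$$
q_{i+1}=1-\frac{1+r-1/\beta}{1+r-\phi(q_{i+2})} .
$$
The right-hand side increases with $q_{i+2}$. A periodic orbit of an increasing map is constant, so all $q_i$ equal some $q$.

Put $z:=\beta(1-q)$ and $t:=1-z=\eps+\beta q$. Then
$$
\mu_{i+1}=\frac{\beta q}{1-z^3}\,\big(e_{i+1}+ze_{i+2}+z^2e_i\big),
$$
so each agent loses $\lambda:=\eps/t$. The condition $w_i\cdot\mu_{i+1}=1$ becomes
\begin{equation}\label{eq:three}
\frac{\lambda}{1-\lambda}=\frac{r-s+st}{3-3t+t^2},\qquad\lambda t=\eps .
\end{equation}
For $t\in(\eps,1)$ the left-hand side is positive and decreasing in $t$, and the right-hand side is increasing wherever it is positive. So the equilibrium is unique, and $L_*(\eps)=3\lambda$.

The denominator on the right of \eqref{eq:three} lies in $[1,3]$. If $r>s$, then $\lambda$ is bounded away from $0$, so $t\to0$ and $\lambda\to(r-s)/(3+r-s)$. If $r=s$, then $\lambda$ and $t$ are of the same order, so both tend to $0$, and $\lambda\sim st/3$ gives $\lambda^2\sim s\eps/3$. If $r<s$, then $t>1-r/s$, so $\lambda\to0$ and $t\to1-r/s$. This proves the three asymptotic formulas.

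Now let $r\ge s$, and suppose that $\G^0$ has an equilibrium, with outcome $\mu$ and retainers $R$. By Lemma \ref{lem:dev}(c) and (d), it is cycle-free and greedy. So $R\ne\emptyset$, and $w_i\cdot\mu_j\le1$ for all $i\in R$ and all $j$. If $R=\{k\}$, agent $k+1$ receives $1-s$ and would rather vote. If $R=\{i,i+1\}$, then $w_i\cdot\mu_{i+1}>1$, which is impossible. If $R=N$, then $r\mu_j(i+1)\le s\mu_j(i+2)$ for all $i$ and $j$. Summing over $i$ shows that $r=s$ and that every $\mu_j$ is uniform. Then \eqref{eq:rec} reads $\mu_1=q_1e_1+(1-q_1)\mu_1$, which contradicts $q_1>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:hard}]
We reduce from 3-SAT. The approval digraph is of the kind commonly used to prove hardness for kernels; see \cite{DT} and compare \cite{EGP}. The utilities must be chosen so that fractional equilibria cannot imitate a satisfying assignment.

Given a formula, create one agent for each literal, one for each clause, an agent $f$, and three agents $t_1,t_2,t_3$ arranged in a cycle. Let $n_0$ be the number of these agents. Add $M:=(n_0+1)^{\lceil1/\gamma\rceil}$ further agents, called supporters, and put $\Lambda:=3M>5$. The nonzero off-diagonal utilities are as follows:
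\begin{itemize}
\item each literal values its negation at $\Lambda$;
\item each clause values its literals at $2$;
\item $f$ values each clause at $2$;
\item each $t_j$ values $t_{j+1}$ at $\Lambda$ and $f$ at $2$;
\item each supporter values $f,t_1,t_2,t_3$ at $2\Lambda$.
\end{itemize}
The construction takes polynomial time. We analyze it allowing an arbitrary number in $[0,1/2]$ to be added to each off-diagonal entry. Together with the rescaling of rows, this gives the assertion about open sets.

If the formula is satisfiable, the true literals and $f$ form a kernel. Case (a) then holds by Theorem \ref{teo:ordinal}(a), since every approved agent is valued at $2$ or more.

Suppose that the formula is unsatisfiable, and take an equilibrium of $\G^\eps$ with $0<\eps<1/2$. By Lemma \ref{lem:complete}(a), a literal delegates only to its negation. If both are retainers, Lemma \ref{lem:complete}(b) shows that their outcome vectors have mass at most $2/\Lambda$. Each of them is then worth at most $5/\Lambda<1$ to a clause.

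Call a literal true if it is a retainer and its negation is not. This is a consistent partial assignment, so some clause has no true literal. Every retainer approved by this clause is worth less than $1$ to her, so she retains her whole vote. She is therefore worth at least $2\beta>1$ to $f$, and $f$ is not a retainer.

By Lemma \ref{lem:complete}(c), each $t_j$ retains part of her vote and delegates the rest to $t_{j+1}$. Lemma \ref{lem:complete}(b) gives $|\mu_{t_j}|\le3/\Lambda$. On the other hand, $w_{t_1}\cdot\mu_{t_2}=1$ gives $|\mu_{t_2}|\ge1/(\Lambda+1/2)$. So $t_2$ is worth more than $1$ to every supporter. The supporters thus retain nothing and delegate only to $t_1,t_2,t_3$. The total weight cast is at most
$$
n_0+\frac{3M}{\Lambda}=n_0+1\le n^\gamma .
$$
Since the equilibrium is cycle-free, its loss is at least $n-n^\gamma$. This is case (b).
\end{proof}

\end{document}
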